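\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Inv}{Inv}

\title{Root Counting and Basis Redundancy in Finite-Field Inversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Different bases of a finite field can produce the same table of inverses.
Zhang and Zhang showed that two ordered $\mathbb F_2$-bases of
$\mathbb F_{2^n}$ do so precisely when one is a Frobenius conjugate of the
other. Their proof rests on Hua's theorem on inverse-preserving maps and on
the classification of the automorphisms of a finite field. We give a short,
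self-contained proof that needs neither. The change of basis is a polynomial
$L$ of degree $d\le 2^{n-1}$. If it commutes with inversion, then the product
of $L$ and its reciprocal agrees with $X^d$ at more points than its degree,
and so $L=X^d$. The same count determines the two-sided linear equivalences of
inversion over every finite field.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

An operation on a finite field becomes a table of coordinate vectors once a
basis has been chosen. The table need not determine the basis, because a field
automorphism moves the basis and leaves the table as it was. For
multiplication, automorphisms are the only source of this ambiguity
\citep{ZZmult}. Inversion has just one argument, so its table is much smaller,
and it is less evident that the same conclusion should hold.

\subsection{Basis Redundancy and Hua's Theorem}

The exact task equivalence theorem of \citet{ZZinv} says that it does hold:
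two ordered $\mathbb F_2$-bases of $\mathbb F_{2^n}$ have the same inversion
table exactly when a power of the Frobenius map carries one to the other.
Their proof observes that the linear map between two such bases commutes with
inversion. It then invokes Hua's theorem, by which an additive bijection of
division rings that preserves $1$ and inverses is an isomorphism or an
anti-isomorphism (\citealp{Hua1949}; \citealp[Theorem~1.15]{Artin1957}).
Finally, the description of the Galois group identifies this isomorphism as a
Frobenius power.

This route first reconstructs multiplication from inversion and then
classifies the multiplicative maps. We ask whether both stages can be skipped.

\medskip
\noindent
\textbf{Question (Direct identification).}
Can one see that a linear bijection commuting with inversion has the form
$x\mapsto x^{2^r}$ without first proving that it preserves products?

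\subsection{Linearized and Reciprocal Polynomials}
\label{subsec:related}

Our tools are classical. Linearized polynomials go back to \citet{Ore1933},
and their use to represent linear maps is standard
\citep{LidlNiederreiter1997}. Polynomial arguments have been used to recognize
Frobenius maps from other properties; see \citet{Carlitz1960} and
\citet{Lenstra1990}.

The closest precedent for our method is due to \citet{Mattarei2007}. He
classifies the inverse-closed additive subgroups of a field with Hua's
identity, and then gives a second proof for finite fields by comparing a
linearized polynomial with its reciprocal. In \citet{Mattarei2013}, linearized
polynomials yield a short proof of Csajb\'ok's bounds on the intersection of
one subspace with the inverse of another. The idea of replacing Hua's identity
by reciprocals and degrees is therefore his. In those papers the polynomial
encodes a subspace through its roots. Here it encodes a map through its
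values, and we multiply it by its reciprocal.

A related result of Yuan et al.\ classifies, for $n\ge4$, the pairs of linear
bijections $L,M$ of $\mathbb F_{2^n}$ with $L(x)^{-1}=M(x^{-1})$. For those
$n$, its case $L=M$ also implies the equivalence theorem. We know this result
only through its statement in \citet[Theorem~4]{ZZaes} and have not seen its
original proof. We do not use it, and we recover that statement in
Section~\ref{sec:extension}.

\subsection{Contributions}

\begin{itemize}
\item \textbf{A direct proof of exact task equivalence.}
We prove the theorem of Zhang and Zhang, together with its $n$-to-one count,
for every $n\ge1$. Apart from elementary linear algebra, the proof uses only
the additivity of squaring and the bound on the number of roots of a
polynomial. The statement is theirs; our contribution is the argument.

\item \textbf{The same proof for two maps and any finite field.}
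With no further idea, the count classifies the linear solutions of
$L(x)M(x^{-1})=1$ over $\mathbb F_{q^n}$. It needs this equation at only
$2q^{n-1}-1$ points.
\end{itemize}

\section{Inversion Maps and Galois Orbits}
\label{sec:main}

This section contains the whole proof. After fixing notation, we write linear
maps as polynomials. We then apply the root bound to the polynomial that
carries one basis to the other.

\subsection{Coordinates and linear maps}

Let $n\ge1$ and $F=\mathbb F_{2^n}$, and put $0^{-1}=0$. In this section,
bases and linear maps are over $\mathbb F_2$. For an ordered basis
$B=(b_0,\ldots,b_{n-1})$ of $F$, let $[x]_B\in\mathbb F_2^n$ be the coordinate
vector of $x\in F$.

\begin{definition}[Coordinate inversion map]
The map $\Inv_B:\mathbb F_2^n\to\mathbb F_2^n$ is given by
\[
\Inv_B([x]_B)=[x^{-1}]_B,\qquad x\in F.
\]
\end{definition}

The Frobenius map $\sigma(x)=x^2$ is additive and has trivial kernel. Applied
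entry by entry, it therefore takes ordered bases to ordered bases.

\begin{definition}[Galois orbit]
We write $\mathcal O(B)=\{B,\sigma(B),\ldots,\sigma^{n-1}(B)\}$.
\end{definition}

By the \emph{root bound} we mean the fact that a nonzero polynomial over a
field has no more roots than its degree. In particular, two polynomials of
degree less than $2^n$ that agree on $F$ are equal. The following standard
lemma is a first application.

\begin{lemma}[Polynomial form of a linear map]
\label{lem:linear}
Every linear map $F\to F$ is given by exactly one polynomial of the form
\[
a_0X+a_1X^2+\cdots+a_{n-1}X^{2^{n-1}}
=\sum_{i=0}^{n-1}a_iX^{2^i},
\qquad a_i\in F.
\]
\end{lemma}

\begin{proof}
These $2^{n^2}$ polynomials define linear maps, because squaring is additive.
The maps are distinct by the root bound, and there are only $2^{n^2}$ linear
maps $F\to F$.
\end{proof}

\subsection{Task equivalence by root counting}

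The polynomials in Lemma~\ref{lem:linear} have degree at most half the size of
the field. This leaves just enough room to multiply one of them by its
reciprocal and use the root bound again.

\begin{theorem}[Exact task equivalence; \citealp{ZZinv}]
\label{thm:main}
For ordered bases $B$ and $B'$ of $F$,
\[
\Inv_B=\Inv_{B'}
\quad\Longleftrightarrow\quad
B'\in\mathcal O(B).
\]
\end{theorem}

\begin{proof}
Let $L$ be the linear bijection carrying $B$ to $B'$. At the vector
$[x]_B=[L(x)]_{B'}$, the maps $\Inv_B$ and $\Inv_{B'}$ take the values
$[L(x^{-1})]_{B'}$ and $[L(x)^{-1}]_{B'}$, respectively. Both are zero for
$x=0$. Hence $\Inv_B=\Inv_{B'}$ is equivalent to
\begin{equation}
\label{eq:commute}
L(x)\,L(x^{-1})=1\qquad\text{for all }x\in F^\times.
\end{equation}
This clearly holds if $L=\sigma^r$.

Conversely, assume \eqref{eq:commute}. By Lemma~\ref{lem:linear}, we may regard
$L$ as a polynomial with no constant term and with degree $d=2^r$, where
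$0\le r\le n-1$. Its reciprocal
\[
L^*(X)=X^dL(1/X)
\]
is then a polynomial of degree at most $d-1$. We claim that
\begin{equation}
\label{eq:product}
L(X)\,L^*(X)=X^d.
\end{equation}
Indeed, the two sides agree on $F^\times$ by \eqref{eq:commute}, both vanish at
$0$, and both have degree at most $2d-1<2^n$. The root bound gives the claim.

Thus $L$ divides $X^d$. Since it has degree $d$, it equals $aX^d$ for some
$a\in F$. Taking $x=1$ in \eqref{eq:commute} gives $a^2=1$, so $a=1$ in
characteristic two. Therefore $L=\sigma^r$ and $B'=\sigma^r(B)$.
\end{proof}

The size of each class can be read off from the uniqueness in
Lemma~\ref{lem:linear}.

\begin{corollary}[Exact basis redundancy; \citealp{ZZinv}]
\label{cor:count}
Each coordinate inversion map arises from exactly $n$ ordered bases, and the
number of such maps is
\[
\frac1n\prod_{j=0}^{n-1}(2^n-2^j).
\]
\end{corollary}

\begin{proof}
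By Lemma~\ref{lem:linear}, the linear maps $\sigma^0,\ldots,\sigma^{n-1}$ are
distinct, so they send a basis $B$ to $n$ distinct ordered bases. By
Theorem~\ref{thm:main}, these are exactly the bases with inversion map
$\Inv_B$. The displayed product counts all ordered bases, since $b_j$ may be
any element outside the span of $b_0,\ldots,b_{j-1}$.
\end{proof}

\section{Two-Sided Equivalence over Finite Fields}
\label{sec:extension}

This section is not needed for Theorem~\ref{thm:main}. It records what the
count gives when the two factors in \eqref{eq:commute} are different maps and
the ground field is an arbitrary $\mathbb F_q$.

\begin{proposition}[Two-sided equivalence]
\label{prop:two-sided}
Let $q$ be a prime power, let $n\ge1$, and let $L,M$ be $\mathbb F_q$-linear
maps from $\mathbb F_{q^n}$ to itself. Suppose that
\[
L(x)\,M(x^{-1})=1
\]
for at least $2q^{n-1}-1$ nonzero elements $x$. Then there are
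$a\in\mathbb F_{q^n}^\times$ and $0\le r\le n-1$ such that
\[
L(x)=ax^{q^r},\qquad M(x)=a^{-1}x^{q^r}
\qquad\text{for all }x\in\mathbb F_{q^n}.
\]
\end{proposition}

\begin{proof}
The proof of Lemma~\ref{lem:linear}, with $q$ in place of $2$, writes $L$ and
$M$ as polynomials of the form $\sum_{i<n}a_iX^{q^i}$. The hypothesis holds for
at least one $x$, so $M\ne0$. Put $d=\deg M=q^r$ and $M^*(X)=X^dM(1/X)$. The
polynomial $LM^*-X^d$ has degree at most $2q^{n-1}-1$. Counting $0$, it has at
least $2q^{n-1}$ roots, and hence $LM^*=X^d$.

The constant term of $M^*$ is the leading coefficient of $M$, which is
nonzero. A divisor of $X^d$ with nonzero constant term is constant. Writing
$M^*=a^{-1}$ gives $M=a^{-1}X^d$ and $L=aX^d$.
\end{proof}

Since $q^n-1\ge2q^{n-1}-1$, the proposition applies whenever the equation holds
for all nonzero $x$. Conversely, each of the listed pairs satisfies it for all
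nonzero $x$. For $q=2$, this is the classification of Yuan et al.\ recalled in
Subsection~\ref{subsec:related}, with no restriction on $n$.

\section{Discussion}
\label{sec:discussion}

\paragraph{Comparison with the route through Hua's identity.}
Hua's theorem is easier for $F$ than for a general division ring, so the fair
comparison is with its specialization; see \citet{HaleviKaplan2018} for an
argument of this kind over fields. For a linear bijection $L$ satisfying
\eqref{eq:commute}, the shortest version we know has the following steps.
\begin{enumerate}
\item Verify Hua's identity in the form
$x^2y^{-1}=x+\bigl(x^{-1}+(x+y)^{-1}\bigr)^{-1}$ for distinct nonzero $x,y$.
\item Apply it to $(x,y)$ and to $(L(x),L(y))$, and check the excluded cases,
to obtain $L(x^2z)=L(x)^2L(z)$ for all $x,z$.
\item Show that $L(1)=1$, and deduce that $L(x^2)=L(x)^2$.
\item Use the surjectivity of squaring to conclude that $L$ is multiplicative.
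\item Show that every automorphism of $F$ is a power of $\sigma$, for example
by choosing a generator of $F$ and counting the roots of its minimal
polynomial.
\end{enumerate}
Our proof replaces all five steps by the count in Lemma~\ref{lem:linear} and
equation \eqref{eq:product}. That equation is just the hypothesis with its
denominator cleared, so there is no auxiliary identity to find and no second
variable. Multiplicativity is never an intermediate goal, and the exponent
$2^r$ appears directly as the degree of $L$. The fifth step even becomes a
consequence: every automorphism of $F$ is a linear bijection satisfying
\eqref{eq:commute}, so the proof shows that
$\operatorname{Gal}(F/\mathbb F_2)=\{\sigma^0,\ldots,\sigma^{n-1}\}$.

\paragraph{Scope of the argument.}
Both uses of the root bound depend on the finiteness of the field, so the
method does not reprove Hua's theorem for infinite fields or division rings.
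The results of \citet{ZZinv} on algebraic degree and joint ANF leap are
independent of the equivalence theorem and are not treated here.

\section{Conclusion}
\label{sec:conclusion}

A change of basis of $\mathbb F_{2^n}$ is a polynomial of degree at most
$2^{n-1}$. At this degree, commuting with inversion on the field forces a
polynomial identity, and the identity forces the polynomial to be $X^{2^r}$.
This proves that the bases sharing an inversion map form one Galois orbit, of
size $n$, using no theorem beyond the root bound and elementary linear algebra.

\end{document}
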